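# Optimal PHY Thresholds Are Guaranteed Exactly on Memoryless and Positively Correlated Gilbert–Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with Poisson arrivals and a finite buffer selects a physical layer (PHY) operating point before each packet. It observes a finite irreducible Markov channel that moves once per transmission. More reliable points have stochastically longer transmission times. Otherwise, the time distributions and loss probabilities are arbitrary and may depend on the channel state. Shifrin et al. asked whether one backlog threshold per channel state is optimal. We determine all channels for which this holds for every choice of the remaining parameters. With two operating points, they are the memoryless channels and the positively correlated two-state (Gilbert–Elliott) channels. With three or more points, a policy monotone in the backlog is guaranteed to be optimal exactly on memoryless channels. The classification holds for both discounted and long-run throughput. On every other channel we construct a counterexample with exponential transmission times.

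## I. Introduction

A wireless transmitter can usually buy reliability with airtime, by lowering its code rate, using its antennas for diversity, or sending through a relay. When its buffer is finite, the extra airtime causes arriving packets to be rejected. The natural rule is to transmit reliably when the backlog is small and quickly when it is large. If such a rule is optimal, a few thresholds describe the whole controller.

Shifrin, Menasché, Cohen, Gurewitz and Goeckel [1] modeled this choice as a semi-Markov decision process (SMDP). Their threshold theorem covers two operating points, exponential transmission times and a constant channel. They also formulated a Gilbert–Elliott (G-E) model in which losses and transmission times depend on the channel state. Their G-E experiments showed one threshold per channel state, and they left the optimality of such *multi-threshold* policies in general settings as an open problem.

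The usual route to a threshold theorem is to show that the value function is concave in the backlog. On a G-E channel it need not be concave. Nevertheless, we show that the multi-threshold structure always holds on a positively correlated G-E channel. We also show that no other finite irreducible Markov channel with memory has this property.

### A. Main contribution

All results concern the model of Section II, which has Poisson arrivals and an observed channel that moves once per transmission.

**Threshold optimality:** With two operating points and a positively correlated G-E channel, a multi-threshold policy is optimal for every buffer size, load and discount rate. The only ordering required of the transmission times is that the slow point is stochastically slower in each state. This covers every packet length distribution with finite mean. No relation between the two channel states is required.

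**Classification of channels:** On every other channel with memory, some choice of state-dependent exponential times and loss probabilities makes all multi-threshold policies suboptimal. This includes every birth–death fading model [3] with at least three states, however slowly it varies. On a negatively correlated G-E channel, the optimal point can alternate with the parity of the backlog over an arbitrarily long range.

**More than two operating points:** With three or more points, monotone policies are guaranteed to be optimal exactly on memoryless channels. Here the counterexamples have transmission times that do not depend on the channel state.

### B. Related work

The closest work is [1], together with its journal version [2], whose threshold theorem is also stated for exponential times.

Monotone service selection in unmodulated M/G/1 queues was studied by Schassberger [4], Tijms [5] and Gallisch [6]. Stidham and Weber [7] obtained monotonicity from the fact that a queue decreases by one packet at a time. We use the same fact, and our result for memoryless channels belongs to this tradition. Koole [8] surveys the propagation of convexity through Bellman operators. Kumar, Lewis and Topaloglu [9] obtain monotone rates for an exponential server with Markov-modulated arrivals.

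One step in our proof interchanges two consecutive actions, an idea used for two-armed bandits by Berry [10]. In a finite buffer the interchange fails at both boundaries, and on a G-E channel consecutive packets may have different time distributions. Appendices A and B overcome these obstacles. The counterexamples use the first-passage matrix of Neuts [11]. Their spectral analysis is related to the theory of matrices whose powers have nonpositive off-diagonal entries [12].

## II. System model and metrics

**1) Arrival process.** Packets arrive as a Poisson process of rate $\lambda$. The buffer holds $B\ge2$ packets, including the one in transmission. An arrival that finds it full is lost.

**2) Channel states and dynamics.** The channel is an irreducible Markov chain on a finite set $\mathcal H$, with transition matrix $P$. It makes one step per transmission, independently of everything else, and does not move during idle periods. The controller sees the state $h$ that the next transmission will experience.

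The channel is *memoryless* if all rows of $P$ are equal, and *has memory* otherwise. A *G-E channel* has $\mathcal H=\{1,2\}$, and its correlation is
$$\rho=1-P(1,2)-P(2,1).$$

**3) Operating points.** There are $K\ge2$ points, ordered from slowest to fastest. In state $h$, point $u$ takes a random time $X_u(h)>0$ with finite mean and, independently, succeeds with probability $r_u(h)>0$. If $u$ is slower than $v$, then
$$X_u(h)\ge_{\rm st}X_v(h),\qquad r_u(h)>r_v(h).$$
For example, $X_u(h)$ may be a random packet length divided by a rate $R_u(h)$. When $K=2$, we call the slow point $a$ and the fast point $b$.

Transmissions are not interrupted, the source does not idle while it holds packets, and each packet leaves after one attempt.

**4) Performance criteria.** The objective is either the expected number of successes discounted at rate $\gamma>0$, or the long-run number of successes per unit time. We refer to the latter as $\gamma=0$.

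A *configuration* is a choice of $\lambda$, $B$, the time distributions and the success probabilities. A stationary policy is *monotone* if, in each channel state, the selected point never becomes slower as the backlog grows. For $K=2$ these are the multi-threshold policies.

## III. SMDP-based formulation

### A. Bellman equations

The decision states are $(n,h)$, where $1\le n\le B-1$ is the backlog. Let $A$ be the number of arrivals during a transmission. Put $\theta=\lambda/(\lambda+\gamma)$ and
$$W(n,h)=\sum_{h'}P(h,h')V(n,h').$$
The value function satisfies $V=\max_uQ_u$. We extend it by $V(n,h)=V(B-1,h)$ for $n\ge B$. For $\gamma>0$,
$$Q_u(n,h)=\mathbb E\Big[e^{-\gamma X_u(h)}\big(r_u(h)+W(n-1+A,h)\big)\Big],\qquad V(0,h)=\theta V(1,h).\tag{1}$$
For $\gamma=0$, with optimal throughput $g$,
$$Q_u(n,h)=r_u(h)-g\,\mathbb EX_u(h)+\mathbb EW(n-1+A,h),\qquad V(0,h)=V(1,h)-g/\lambda.\tag{2}$$

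Every value of $A$ has positive probability, so every stationary policy induces an irreducible chain. We use the standard theory of such finite models [13, Chs. 8 and 11]. The equations for $\gamma=0$ have a solution, which is unique up to an additive constant in $V$. Under either criterion, a stationary policy is optimal if and only if it maximizes $Q_u$ in every state.

Two consequences will be needed:

- The normalized solution of (2) is continuous in the rewards, mean times and transition probabilities.
- The differences $Q_u-Q_v$ in (1) converge to those in (2) as $\gamma\downarrow0$.

In both cases the differences of $V$ stay bounded, because the mean passage times under the finitely many stationary policies do. Every limit point solves (2), and uniqueness identifies it.

### B. Increments of the value function

Define
$$d(n,h)=\theta^n\big(V(n,h)-V(n-1,h)\big),\qquad w(n,h)=\sum_{h'}P(h,h')d(n,h').$$
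Fix $h$. Let $u_k>0$ be the probability that a Poisson process of rate $\lambda+\gamma$ has $k$ points during $X_u(h)$, and put
$$\mathbb T_uf(n)=\sum_{k\ge0}u_kf(n+k-1).$$
Since $\mathbb E[e^{-\gamma X_u(h)};A=k]=\theta^ku_k$, both criteria give
$$\theta^n\big(Q_u(n,h)-Q_u(n-1,h)\big)=\theta\,\mathbb T_uw(n,h),\qquad 2\le n\le B-1.\tag{3}$$

The operators $\mathbb T_u$ are convolutions, so they commute on bounded functions on $\mathbb Z$. We also use two elementary properties.

**(P1)** If $u$ is slower than $v$ and $f$ is bounded and nonincreasing, then $\mathbb T_uf\le\mathbb T_vf$. This holds because $(u_k)$ stochastically dominates $(v_k)$.

**(P2)** Let $f\ge0$ be bounded and $0<q<1$. If $f(n)\le q\sup_{x\ge n-1}f(x)$ for all $n>n_0$, then $f$ is nonincreasing on $[n_0,\infty)$.

To see (P2), put $f^*(n)=\sup_{x\ge n}f(x)$. For $n>n_0$ we have $f^*(n)\le qf^*(n-1)$, which forces $f^*(n-1)=f(n-1)$.

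For $\gamma>0$, extend the value function to negative backlogs by $V(n,h)=\theta^{1-n}V(1,h)$. Then $d(\cdot,h)$ and $w(\cdot,h)$ are constant on $n\le1$ and vanish on $n\ge B$.

**Lemma 1.** *Let $\gamma>0$. For $2\le n\le B-1$, the increment $d(n,h)$ is a convex combination of the numbers $\theta\mathbb T_uw(n,h)$. Moreover, $d\ge0$, and*
$$M(n)=\max_hw(n,h)$$
*is nonincreasing on $\mathbb Z$.*

*Proof.* A difference of two maxima lies between the smallest and the largest termwise difference, so (3) gives the first claim. Outside $2\le n\le B-1$ we have $d\ge0$. A negative minimum of $d$ inside this range would be at least $\theta$ times itself, which is impossible. Finally, $M(n)\le\theta\sup_{x\ge n-1}M(x)$ for $n\ge2$, so (P2) applies. ∎

## IV. Structure of optimal policies

**Theorem 1.** *Fix an irreducible channel matrix $P$ and a number $K\ge2$ of operating points. The following are equivalent.*

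1. *Every configuration has a monotone optimal policy for every $\gamma>0$.*
2. *Every configuration has a monotone optimal policy for $\gamma=0$.*
3. *The channel is memoryless, or $K=2$ and it is a G-E channel with $\rho>0$.*

The theorem follows from the next two results.

**Theorem 2.** *Assume condition 3, and take any configuration and any $\gamma\ge0$. If $u$ is slower than $v$, then $Q_u(n,h)-Q_v(n,h)$ is nonincreasing in $n$. Hence choosing the fastest maximizer in each state gives a monotone optimal policy.*

**Theorem 3.** *If condition 3 fails, there is a configuration with exponential transmission times that has no monotone optimal policy, both for $\gamma=0$ and for all sufficiently small $\gamma>0$. In addition:*

- *If $K\ge3$, the time distributions can be independent of the channel state.*
- *If $K=2$ and the channel is G-E with $\rho<0$, then for any $m\ge3$ the configuration can be chosen so that, in one channel state, the unique optimal point alternates as $n$ runs through $2,\dots,m$.*

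### A. Channels on which thresholds are optimal

Let $\gamma>0$ and $K=2$, and consider a G-E channel with $\rho>0$. Fix a state $h$, let $\bar h$ be the other state, and set
$$\alpha=1-\frac{P(h,\bar h)}{P(\bar h,\bar h)},\qquad q=\alpha\theta.$$
Irreducibility and $\rho>0$ give $0<\alpha<1$. Direct substitution shows that
$$w(n,h)=\alpha\,d(n,h)+(1-\alpha)\,w(n,\bar h).$$
If $d(n,h)\le w(n,\bar h)$, then $M(n)=w(n,\bar h)$. Otherwise $M(n)=w(n,h)\le d(n,h)$. Dropping $h$ from the notation, we obtain in both cases
$$w=(1-\alpha)M+\alpha\min(M,d).\tag{4}$$
Thus the other channel state enters only through the nonincreasing function $M$. This is the only step that uses two states and positive correlation.

For $\varepsilon:\mathbb Z\to[0,1]$, write
$$\mathbb T_\varepsilon f(n)=\varepsilon(n)\mathbb T_af(n)+(1-\varepsilon(n))\mathbb T_bf(n).$$
By Lemma 1 we can choose $\varepsilon$ so that $d=\theta\mathbb T_\varepsilon w$ on $2\le n\le B-1$. Then $w$ satisfies
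$$f=(1-\alpha)M+\alpha\min(M,\theta\mathbb T_\varepsilon f)\tag{5}$$
at every $n\ge2$, both sides being zero for $n\ge B$.

The right side of (5) is order preserving in $f$ and is a contraction of modulus $q$ in the supremum norm. Hence (5) has a unique bounded solution on $\mathbb Z$. It also has a unique bounded solution on $n\ge2$ once $f(1)$ is prescribed.

Let $\mathcal M$ be the class of bounded nonincreasing functions on $\mathbb Z$ that vanish for all large $n$. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *Replace $M$ in (5) by any member of $\mathcal M$, and let $\varepsilon$ be arbitrary. The bounded solution on $\mathbb Z$ satisfies $\mathbb T_bf\ge\mathbb T_af$.*

**Lemma 3.** *With the $M$ and $\varepsilon$ obtained from the SMDP, the bounded solution of (5) on $\mathbb Z$ satisfies $f(1)\le w(1)$.*

*Proof of Theorem 2.* It suffices to treat $\gamma>0$ and then let $\gamma\downarrow0$. By (3), we must show that $\mathbb T_vw(n,h)\ge\mathbb T_uw(n,h)$ for $n\ge2$.

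On a memoryless channel $w(\cdot,h)=M$, so this follows from Lemma 1 and (P1).

On a G-E channel with $\rho>0$, let $f_t$ solve (5) on $\mathbb Z$ with $M+t\mathbf 1_{\{n\le1\}}$ in place of $M$, where $t\ge0$. The number $f_t(1)$ is continuous in $t$ and is at least $(1-\alpha)t$. By Lemma 3, $f_0(1)\le w(1)$. Hence $f_t(1)=w(1)$ for some $t$. For this $t$, uniqueness on $n\ge2$ gives $f_t=w$ on $n\ge1$. Lemma 2 now gives $\mathbb T_bw\ge\mathbb T_aw$ on $n\ge2$. ∎

### B. All other channels

Take $\lambda=1$ and $\gamma=0$. Let the fastest point $b$ be exponential with mean $\tau_h\in(0,1)$ in state $h$, so that
$$b_k(h)=\frac{\tau_h^k}{(1+\tau_h)^{k+1}}.$$
Consider the walk that moves from $(n,h)$ to $(n+k-1,h')$ with probability $b_k(h)P(h,h')$. Its level has uniformly negative drift, so it reaches every lower level almost surely.

Suppose that the step preceding the start of the walk was made in channel state $h$. Let $G(h,s)$ be the probability that the first step taking the walk below its initial level is made in state $s$. Then $G$ is stochastic, and conditioning on the first step gives
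$$G=\sum_{k\ge0}P\,\mathbf b_k\,G^k,\qquad \mathbf b_k=\operatorname{diag}(b_k(h)).\tag{6}$$
Define
$$\kappa_h(z)=\sum_{k\ge0}\kappa_{h,k}z^k=\big(1+\tau_h(1-z)\big)^{-2},\qquad \Lambda_j(h,s)=\big[G^j\kappa_h(G)\big](h,s),\quad j\ge1.$$
The following lemma is proved in Appendix C.

**Lemma 4.** *Suppose that the channel has memory.*

*(a) For every $\tau$, there are $h,s$ with $\Lambda_1(h,s)>\Lambda_2(h,s)$.*

*(b) If the channel is G-E with $\rho<0$ and $h\ne s$, then $\Lambda_j(h,s)$ lies alternately above and below a positive constant.*

*(c) If $|\mathcal H|\ge3$, then for almost every $\tau\in(0,1)^{\mathcal H}$ there are $h\ne s$ and $j\ge1$ with $\Lambda_j(h,s)>\Lambda_{j+1}(h,s)$.*

*Proof of Theorem 3.* Use Lemma 4 to choose $\tau$, states $h_0,s$ and an index $j$ with
$$\Lambda_j(h_0,s)>\Lambda_{j+1}(h_0,s).\tag{7}$$
For $K=2$ we take $h_0\ne s$. For $K\ge3$ we take $\tau_h\equiv1/2$. We allow rewards larger than one, since dividing all rewards by a common constant turns them into probabilities.

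*Step 1: a bonus in one state.* Let $B\ge4$. Use only $b$, with reward $1$, and pay a bonus $\eta=1/10$ at each visit to $(1,s)$. Let $(g,V)$ be the gain and relative value of this system. The mean time between decisions is less than $2$ and the arrival rate is $1$, so $1/2\le g\le1+\eta$. We have $d(1,h)=g$ and, by (3),
$$d(n,h)=\mathbb T_bw(n,h)-\eta\mathbf 1_{\{(n,h)=(2,s)\}},\qquad 2\le n\le B-1.$$
Stop the walk when it reaches level $1$ or a level at least $B$. Then
$$d=g\varphi_B-\eta\psi_B,\tag{8}$$
where $\varphi_B$ is the probability of stopping at level $1$ and $\psi_B$ is the expected number of visits to $(2,s)$.

Since $b_0(s)>1/2$, we have $\varphi_B(2,s)>1/2$ and $\psi_B<2$. Hence $d(2,s)>0$. Stopping the walk also at $(2,s)$ then shows that $d\ge0$ everywhere. In particular,
$$V(n,s)>V(1,s)\qquad(n\ge2).\tag{9}$$

Next we compute the marginal cost of airtime. For an exponential time of mean $\tau$,
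$$\mathbb EW(n-1+A,h)=W(n-1,h)+\sum_{k\ge0}\Big(\frac{\tau}{1+\tau}\Big)^{k+1}w(n+k,h).$$
Thus the derivative of $Q_b(n,h)$ with respect to the mean time, with $(g,V)$ held fixed, is $-C(n,h)$, where
$$C(n,h)=g-\sum_{k\ge0}\kappa_{h,k}\,w(n+k,h).$$
This is positive, because the $\kappa_{h,k}$ are positive and sum to one, $w\le g$, and $w$ vanishes from $B$ on.

As $B\to\infty$, we have $\varphi_B\to1$, and $b_0(s)\psi_B$ tends to the probability that the step entering level $1$ is made in state $s$. By (8) and dominated convergence,
$$C(n,h)\longrightarrow\frac{\eta}{b_0(s)}\Lambda_{n-1}(h,s)\qquad(n\ge2).\tag{10}$$
Using (7), fix $B>j+2$ so large that $C(j+1,h_0)>C(j+2,h_0)$.

*Step 2: a slow point that supplies the bonus.* Remove the bonus, and add in state $s$ an exponential point $a$ with a large mean $L$. Evaluated at $(g,V)$,
$$Q_a(n,s)=r_a(s)-gL+W(B-1,s)+O(1/L).$$
Choose $r_a(s)=gL+O(1)$ so that $Q_a(1,s)=V(1,s)$. For large $L$, (9) gives $Q_a(n,s)<V(n,s)$ for all $n\ge2$. Hence the same pair $(g,V)$ solves the optimality equation of the enlarged model.

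If $K\ge3$, offer $a$ also in the other states, with reward $2$. In every state add $K-3$ further exponential points with means $2L,3L,\dots$, each with a reward one larger than its predecessor. For large $L$, all these additions are strictly suboptimal. Fix such an $L$, with $r_a(s)>2$.

*Step 3: a point slightly slower than $b$.* Add an exponential point $b'$ with mean $\tau_h+\xi$ and reward $1+c\xi$, where
$$C(j+2,h_0)<c<C(j+1,h_0).$$
If $K=2$, add it in the states $h\ne s$, where it serves as the slow point. If $K\ge3$, add it in all states. For small $\xi>0$, every state now has $K$ points ordered as in Section II.

At $\xi=0$ the new point duplicates $b$. By continuity of the solution of (2),
$$\frac{Q_{b'}(n,h_0)-Q_b(n,h_0)}{\xi}\longrightarrow c-C(n,h_0)\qquad(\xi\downarrow0),$$
and the points of Step 2 remain strictly suboptimal at $n\ge2$. For small $\xi$, the unique optimal point in state $h_0$ is therefore $b$ at backlog $j+1$, and the slower point $b'$ at backlog $j+2$. These strict inequalities persist for all small $\gamma>0$.

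For the last claim, let $c$ be $\eta/b_0(s)$ times the constant in Lemma 4(b). By (10), for large $B$ the sign of $c-C(n,h_0)$ alternates over $2\le n\le m$. Steps 2 and 3 then apply with these $B$ and $c$. ∎

*Remark.* On any G-E channel, the walk started at $(3,s)$ can reach level $1$ without visiting $(2,s)$. Thus (8) gives $d(2,s)<d(3,s)$ for large $B$. Steps 2 and 3, with any $c>0$, turn this into a configuration whose value function is not concave, even when $\rho>0$.

## V. Numerical results

A small instance illustrates Theorem 3. Let $\lambda=1$, $B=4$ and $\gamma=0$, and let the channel alternate between its two states, so that $\rho=-1$. The transmission times are exponential with rates $\mu_u$.

| $h$ | $\mu_a$ | $r_a$ | $\mu_b$ | $r_b$ |
|---|---|---|---|---|
| 1 | $1/9$ | 0.81 | 9 | 0.03 |
| 2 | 4 | 0.103 | 9 | 0.096 |

The solution of (2) has $g\approx0.099648$ and the following rounded values, which can be checked by substitution.

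| $h$ | $n$ | $V(n,h)$ | $Q_a-Q_b$ | optimal point |
|---|---|---|---|---|
| 1 | 1 | −0.000162 | +0.0697 | $a$ |
| 1 | 2 | 0.028113 | −0.0076 | $b$ |
| 1 | 3 | 0.110780 | −0.0783 | $b$ |
| 2 | 1 | 0 | +0.0046 | $a$ |
| 2 | 2 | 0.088420 | −0.0015 | $b$ |
| 2 | 3 | 0.122734 | +0.0014 | $a$ |

In state 2, the transmitter returns to the slow point at the largest backlog. The next transmission will see state 1, where a third packet adds about $0.083$ to the value and a second packet adds only $0.028$. An arrival during the current transmission is therefore worth more at $n=3$ than at $n=2$.

## VI. Conclusion

We have classified the finite irreducible Markov channels on which the PHY selection problem of [1] always has a monotone solution. With two operating points, the multi-threshold structure holds on memoryless and positively correlated G-E channels, for arbitrary stochastically ordered transmission times. With more points, only memoryless channels guarantee monotonicity.

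The negative results give a failing configuration for each remaining channel. They do not show that failure is typical, and they do not quantify the loss of the best threshold policy. For two operating points they use state-dependent transmission times. Channels that evolve in continuous time, including during idle periods, are outside the model.

## Appendix

### A. Proof of Lemma 2

We first treat a linear equation with one absorbing boundary. We then decompose the solution of (5) into solutions of this kind.

**Lemma 5.** *Let $m\in\mathcal M$ vanish on $[N,\infty)$. Let $f$ be the bounded solution of*
$$f=m+q\mathbb T_\varepsilon f\ \text{ on }n<N,\qquad f=0\ \text{ on }n\ge N.$$
*Then $\mathbb T_bf\ge\mathbb T_af$ on $\mathbb Z$.*

*Proof.* By stochastic dominance, there is a probability distribution on pairs $i\le j$ with first marginal $(b_i)$ and second marginal $(a_j)$. For $\ell\ge-1$, keep only the pairs with $i\le\ell$, without renormalizing. Their marginals define commuting operators $\mathbb T_b^\ell$ and $\mathbb T_a^\ell$. Because $i\le j$ in every pair,
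$$(\mathbb T_b^\ell-\mathbb T_a^\ell)v(n)\ge0\quad\text{if $v$ is bounded and nonincreasing on }[n-1,\infty).\tag{11}$$

Let $f_\ell$ solve the equation of the lemma with these operators, and put $e_\ell=(\mathbb T_b^\ell-\mathbb T_a^\ell)f_\ell$. The Neumann series shows that $f_\ell$ is nonnegative, increases with $\ell$, and converges uniformly to $f$. It therefore suffices to prove $e_\ell\ge0$. We use induction on $\ell$, starting from $e_{-1}=0$.

*Case 1: $n>N-\ell$.* A pair with $i=\ell$ leads from $n$ to two points of $[N,\infty)$, where $f_\ell$ vanishes. Hence $\mathbb T_u^\ell f_\ell(n)=\mathbb T_u^{\ell-1}f_\ell(n)$ for $u=a,b$.

It follows that $v=f_\ell-f_{\ell-1}\ge0$ satisfies $v(n)\le q\mathbb T_\varepsilon^{\ell-1}v(n)$ for all $n>N-\ell$. By (P2), $v$ is nonincreasing on $[N-\ell,\infty)$. By (11) and the induction hypothesis,
$$e_\ell(n)=e_{\ell-1}(n)+(\mathbb T_b^{\ell-1}-\mathbb T_a^{\ell-1})v(n)\ge0.$$

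*Case 2: $n\le N-\ell$.* Drop the index $\ell$. At $n$, the operator $\mathbb T_b$ reads only points below $N$. At those points,
$$f=m+q\mathbb T_af+q(1-\varepsilon)e.$$
At every point of $\mathbb Z$,
$$f\le m+q\mathbb T_\varepsilon f=m+q\mathbb T_bf-q\varepsilon e.$$
Apply $\mathbb T_b$ to the first relation and $\mathbb T_a$ to the second, and subtract. The terms $\mathbb T_b\mathbb T_af$ and $\mathbb T_a\mathbb T_bf$ cancel. Applying (11) to $m$ leaves
$$e(n)\ge q\mathbb T_b[(1-\varepsilon)e](n)+q\mathbb T_a[\varepsilon e](n).$$

Together, the two cases show that $e^-=\max(-e,0)$ satisfies
$$e^-\le q\mathbb T_b[(1-\varepsilon)e^-]+q\mathbb T_a[\varepsilon e^-]\quad\text{on }\mathbb Z.$$
Choose $1<z<1/q$. For every $v\ge0$,
$$\sum_nz^n\mathbb T_uv(n)\le z\sum_nz^nv(n).$$
The sum $\Sigma=\sum_nz^ne^-(n)$ is finite, since $e$ is bounded and vanishes above $N$. The last two displays give $\Sigma\le qz\Sigma$. Hence $\Sigma=0$, which completes the induction. ∎

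*Proof of Lemma 2.* The solution of (5) satisfies $0\le f\le M$ and
$$f=(1-\alpha)M+q\mathbb T_\varepsilon f-\zeta,\tag{12}$$
where $\zeta=\alpha(\theta\mathbb T_\varepsilon f-M)^+$. Wherever $\zeta>0$ we have $f=M$. The support of $\zeta$ is finite, because $\mathbb T_\varepsilon f(n)=0$ for large $n$ and $M(n)\ge\theta\sup M$ for very negative $n$.

We remove the points of this support one at a time, from the left. Each step uses only the following properties:

- $M\in\mathcal M$, and $f$ is bounded and vanishes for large $n$.
- Equation (12) holds with a finitely supported $\zeta\ge0$.
- We have $f=M$ on the support of $\zeta$, and $f\le M$ from its first point onward.

Let $N$ be that first point, and put $M'=(M-M(N))^+$. Let $f'$ be the function of Lemma 5 with $m=(1-\alpha)M'$. Then $(f',M')$ satisfies (12) with a function $\zeta'$ that vanishes except at $N$.

The difference $v=f-f'$ is at most $M(N)$ on $[N,\infty)$. Below $N$ it satisfies $v=(1-\alpha)M(N)+q\mathbb T_\varepsilon v$. Since $q<\alpha$, taking suprema gives $v\le M(N)$ everywhere. Also $v(N)=M(N)$, so
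$$\zeta(N)-\zeta'(N)=(1-\alpha)M(N)+q\mathbb T_\varepsilon v(N)-M(N)\le0.$$
Thus $t=\zeta(N)/\zeta'(N)$ lies in $(0,1]$.

Replace $(f,M,\zeta)$ by $(f-tf',\,M-tM',\,\zeta-t\zeta')$. This removes $N$ from the support of $\zeta$ and leaves $f$ and $M$ unchanged on $[N,\infty)$. Moreover,
$$M-tM'=(1-t)M'+\min(M,M(N))\in\mathcal M.$$
All three properties are therefore preserved.

After finitely many steps, the remainder satisfies (12) with $\zeta=0$. It is nonnegative by the Neumann series, and so it satisfies $f(n+1)\ge q\min(a_0,b_0)f(n)$. Since it vanishes for large $n$, it vanishes identically.

The original $f$ is thus a nonnegative combination of functions covered by Lemma 5. ∎

### B. Proof of Lemma 3

Let $F$ solve (5) on $\mathbb Z$ with $\varepsilon\equiv0$:
$$F=(1-\alpha)M+\alpha\min(M,\theta\mathbb T_bF).$$
This map preserves nonincreasing functions, so $F$ is nonincreasing. Also $0\le F\le M$. By (P1), $\mathbb T_\varepsilon F\le\mathbb T_bF$. Hence $F$ is a supersolution of (5), and $f\le F$. It remains to show that $F(1)\le w(1)$.

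Suppose that $w(1)<F(1)$. Then $w\le F$ on $n\ge2$ by comparison in (5). The same holds on $n\le1$, where $w$ is constant. We claim that
$$w-F\ge\alpha(d-\theta\mathbb T_bF)\qquad\text{on }n\le B-1.\tag{13}$$

For $2\le n\le B-1$, we have $d=\theta\mathbb T_\varepsilon w\le\theta\mathbb T_bF$. The claim then follows from (4), because $x\mapsto\min(M,x)$ is nondecreasing and 1-Lipschitz. For $n\le1$, we have $w(n)=w(1)<M(1)=M(n)$. The minimum in (4) therefore equals $d$, and (13) follows again.

Define
$$\mathbb Sv(n)=\sum_{j\ge0}\theta^jv(n-j).$$
This operator preserves order and commutes with $\mathbb T_b$. Telescoping gives $\mathbb Sd(n)=\theta^nV(n)$ and $\mathbb Sw(n)=\theta^nW(n)$. Since $V\ge Q_b$ and rewards are nonnegative, (1) yields
$$\mathbb Sd\ge\theta\,\mathbb T_b\mathbb Sw\qquad\text{on }1\le n\le B-1.$$
Applying $\mathbb S$ to (13), we find that $Y=\mathbb S(w-F)\le0$ satisfies
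$$Y\ge q\mathbb T_bY\qquad\text{on }1\le n\le B-1.$$

For $n\ge B$ we have $w=F=0$, and so $Y(n)=\theta Y(n-1)$. Hence $y=\min_{n\ge1}Y(n)$ is attained in $[1,B-1]$. At a minimizer, $y\ge q\min(Y(0),y)$, which implies $y\ge qY(0)$. Therefore
$$Y(1)\ge qY(0)\ge\theta Y(0).$$
But the definition of $Y$ gives $Y(1)=\theta Y(0)+w(1)-F(1)<\theta Y(0)$, a contradiction. ∎

### C. Proof of Lemma 4

By (6), $G\ge P\mathbf b_0$, so $G$ is irreducible. Let $\pi>0$ be its stationary row vector, and put $D=G-\mathbf 1\pi$. Then $D\mathbf 1=0$ and $\pi D=0$. The spectral radius of $D$ is at most one, and $1$ is not an eigenvalue of $D$.

Equation (6) can be written as
$$P\mathbf b_0=\Big(I-\sum_{k\ge1}P\mathbf b_kG^{k-1}\Big)G.$$
Thus $\operatorname{rank}G\ge\operatorname{rank}P\ge2$, and so $D\ne0$. Equation (6) also shows that if $Gv=zv$ with $z$ real, then
$$zv=Py,\qquad\text{where }y_h=\frac{v_h}{1+\tau_h(1-z)}.\tag{14}$$

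Let $E_j=\Lambda_j-\Lambda_{j+1}$. Its rows are
$$E_j(h,\cdot)=D^j(h,\cdot)\,Z_h,\qquad Z_h=(I-D)\kappa_h(D).\tag{15}$$
Each $Z_h$ is invertible and commutes with $D$. In particular, the rows of $E_j$ sum to zero.

**(a)** Since $D\ne0$, (15) gives $E_1\ne0$. A nonzero matrix with zero row sums has a positive entry.

**(b)** Let $z$ be the second eigenvalue of $G$. Its eigenvector satisfies $\pi v=0$, so we may take $v_1>0>v_2$. By (14),
$$z(v_1-v_2)=\rho(y_1-y_2),$$
and $y_1>0>y_2$. Hence $z<0$. For $h\ne s$ we have $G^j(h,s)=\pi_s(1-z^j)$. Therefore
$$\Lambda_j(h,s)=\pi_s\big(1-\kappa_h(z)z^j\big),$$
which alternates around $\pi_s$.

**(c)** Suppose that, for a given $\tau$, every $E_j$ has nonpositive off-diagonal entries. Its diagonal entries are then nonnegative. We show that such $\tau$ form a null set.

*Step 1: a projection with the same sign pattern.* A nonzero matrix with zero row sums and nonpositive off-diagonal entries has positive trace, so it is not nilpotent. If $D$ were nilpotent, then by (15) its last nonzero power would be such a matrix. Hence the spectral radius $\sigma$ of $D$ is positive.

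By (15), row $h$ of $\sum_{j\ge1}t^jE_j$ is row $h$ of
$$\big((I-tD)^{-1}-I\big)Z_h.$$
Since each $Z_h$ is invertible, the smallest radius of convergence among the entries is $1/\sigma$. Each entry has coefficients of one sign. Pringsheim's theorem [14, Thm. IV.6] states that such a series is singular at the positive point of its circle of convergence. Thus $\sigma$ is an eigenvalue of $D$, and $0<\sigma<1$.

Let $k$ be the order of the pole of $(I-tD)^{-1}$ at $1/\sigma$, and set
$$R=\lim_{t\uparrow1/\sigma}(1-\sigma t)^k(I-tD)^{-1}\ne0.$$
By the Jordan form, $R$ is a projection if $k=1$ and is nilpotent if $k>1$. In both cases $RD=DR=\sigma R$, so $R\mathbf 1=0$ and $\pi R=0$.

Row $h$ of $(1-\sigma t)^k\sum_jt^jE_j$ tends to $(1-\sigma)\kappa_h(\sigma)R(h,\cdot)$. Hence the off-diagonal entries of $R$ are nonpositive. The trace argument shows that $R$ is not nilpotent, so it is a projection.

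*Step 2: an eigenvector supported on two states.* From $R^2=R$ and the sign pattern we get $R(h,h)\ge R(h,h)^2$, so $R(h,h)\le1$. Thus $I-R$ is an idempotent stochastic matrix with the positive stationary vector $\pi$. All its states are recurrent, so it splits into irreducible diagonal blocks. Each block is idempotent and therefore has identical rows.

Since $R\ne0$, some block contains two states $h_1,h_2$. Their columns in $I-R$ are nonzero and proportional. Hence there is a vector $v$ with support exactly $\{h_1,h_2\}$ and $Rv=v$. It satisfies $Gv=\sigma v$.

*Step 3: the exceptional set.* Apply (14) with $z=\sigma$. For every $h\notin\{h_1,h_2\}$,
$$P(h,h_1)y_{h_1}+P(h,h_2)y_{h_2}=0.$$
Since $P$ is irreducible and has at least three states, at least one of these equations is nontrivial. The ratio $y_{h_1}/y_{h_2}$ is therefore determined by $P$ and the pair $\{h_1,h_2\}$. So are the numbers $c_i=(Py)_{h_i}/y_{h_i}$. The two remaining equations in (14) read
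$$\tau_{h_i}=\frac{c_i/\sigma-1}{1-\sigma},\qquad i=1,2.$$
Thus $(\tau_{h_1},\tau_{h_2})$ lies on a fixed smooth curve parametrized by $\sigma\in(0,1)$. There are finitely many pairs, so these $\tau$ form a null set. ∎

## References

[1] M. Shifrin, D. S. Menasché, A. Cohen, O. Gurewitz and D. Goeckel, "An SMDP approach to optimal PHY configuration in wireless networks," in *Proc. WONS*, 2017; arXiv:1610.05598.

[2] M. Shifrin et al., "Optimal PHY configuration in wireless networks," *IEEE/ACM Trans. Networking*, 2020.

[3] H. S. Wang and N. Moayeri, "Finite-state Markov channel: a useful model for radio communication channels," *IEEE Trans. Vehicular Technology*, vol. 44, 1995.

[4] R. Schassberger, "A note on optimal service selection in a single server queue," *Management Science*, vol. 21, no. 11, 1975.

[5] H. C. Tijms, "A note on the optimality of a switch-over policy for the M/G/1 queue with variable service rate," Report BN 25/75, Mathematisch Centrum, 1975.

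[6] E. Gallisch, "On monotone optimal policies in a queueing model of M/G/1 type with controllable service time distribution," *Advances in Applied Probability*, vol. 11, 1979.

[7] S. Stidham and R. R. Weber, "Monotonic and insensitive optimal policies for control of queues with undiscounted costs," *Operations Research*, vol. 37, pp. 611–625, 1989.

[8] G. Koole, "Monotonicity in Markov reward and decision chains: theory and applications," *Foundations and Trends in Stochastic Systems*, vol. 1, no. 1, 2006.

[9] R. Kumar, M. E. Lewis and H. Topaloglu, "Dynamic service rate control for a single server queue with Markov modulated arrivals," arXiv:1307.2601, 2013.

[10] D. A. Berry, "A Bernoulli two-armed bandit," *Annals of Mathematical Statistics*, vol. 43, 1972.

[11] M. F. Neuts, *Structured Stochastic Matrices of M/G/1 Type and Their Applications*. Marcel Dekker, 1989.

[12] S. Friedland, D. Hershkowitz and H. Schneider, "Matrices whose powers are M-matrices or Z-matrices," *Trans. Amer. Math. Soc.*, vol. 300, 1987.

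[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[14] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge University Press, 2009.
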